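# Uniform Error of Nearest Neighbor and Kernel Survival Estimators: Ambient Dimension Lower Bounds and a Kernel Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen (2019) showed that nearest neighbor and kernel Kaplan-Meier estimators converge at each test point at a rate governed by the intrinsic dimension $d$ of the features. We determine how far these guarantees can be made uniform over test points. For $d$-dimensional features in Euclidean $\mathbb R^D$, with $d\ge2$, the best-tuned $k$-NN estimator has worst-case uniform error of order $\min\{1,(D+\log n)/n\}^{\alpha/(2\alpha+d)}$, although the minimax rate does not depend on $D$. The same holds for rank-weighted variants and for every kernel with a jump. In Hilbert space, one fixed distribution prevents all of them from being uniformly consistent. For $k$-NN, this already happens in $\mathbb R^3$ with a smooth norm. Continuous kernels escape the obstruction, and Hölder kernels attain the minimax rate.

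## 1. Introduction

A fitted survival model is often queried at points chosen after looking at its predictions, for example when searching for the patient profile with the worst prognosis. A guarantee for a fixed or random test point does not cover this use. One needs an error bound that holds at all test points at once.

For the local Kaplan-Meier estimators of Beran (1981), Chen (2019) proved pointwise bounds in any separable metric space. They depend on the feature distribution only through the masses of balls. Chen suggested that uniform bounds, like those of Kpotufe (2011) and Kpotufe & Garg (2013) for regression, should also carry over.

Those regression bounds involve a second geometric quantity, the VC dimension $V$ of the family of balls, through a term $\sqrt{V\log n/k}$. In $\mathbb R^D$ one has $V=D+1$. Ambient dimension or VC conditions also enter the uniform bounds of Jiang (2019) and Bettinger et al. (2026), while Dabrowska (1989) treats censored data in fixed Euclidean dimension. Balls can have unbounded VC dimension in doubling spaces (Huang et al., 2018), as can homothets of a convex body in $\mathbb R^3$ (Naszódi & Taschuk, 2010). This blocks the usual proof, but it does not show that a well-tuned estimator fails on a random sample. The counterexamples for $k$-NN in metric spaces that we know of (Cérou & Guyader, 2006; Györfi et al., 2026) concern integrated error, which is small under the assumptions used here.

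In this paper, we show that the dependence on $D$ is real, and we find its exact order. Our examples satisfy Chen's assumptions, and every ball of radius $r$ has mass of order $r^d$. The lower bound holds simultaneously for all $k$, so it applies however $k$ is selected. A matching upper bound, valid under censoring, replaces $V\log n$ by $V+\log n$. The lower bounds use no censoring and so also apply to ordinary regression.

We also identify which repairs work. Tapering the weights by *rank* does not help, whereas tapering them continuously by *distance* does. Covering arguments for Lipschitz kernels are standard in functional regression (Ferraty et al., 2010), and our positive result for such kernels follows that approach. The converse is our contribution. It covers the kernels in Chen's Assumption A5, which jump at the edge of their support.

## 2. Model and Nonparametric Estimators

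**Model.** We observe $n$ i.i.d. triples $(X_i,Y_i,\delta_i)$. The feature vector $X\sim\mathbb P_X$ lies in a metric space $(\mathcal X,\rho)$. Given $X$, the survival time $T$ and censoring time $T'$ are independent, and $Y=\min\{T,T'\}$, $\delta=\mathbf 1\{T\le T'\}$. The target is $S(t|x)=\mathbb P(T>t\mid X=x)$, and the loss is
$$\operatorname{err}(\widehat S)=\sup_{x\in\operatorname{supp}(\mathbb P_X)}\ \sup_{t\in[0,\tau]}|\widehat S(t|x)-S(t|x)|.$$

**Nonparametric survival function estimators.** Weights $w_i=w_i(x)$ define the estimator
$$\widehat S(t|x)=\prod_{s\le t}\Big(1-\frac{\sum_iw_i\delta_i\mathbf 1\{Y_i=s\}}{\sum_iw_i\mathbf 1\{Y_i\ge s\}}\Big).$$
The product runs over the distinct death times of positively weighted subjects. An empty product is 1.

A *profile* is a nonincreasing function $K:[0,\infty)\to[0,1]$ with $K(0)=K(0+)=1$ and $K(s)=0$ for $s>1$. Rank the subjects by distance from $x$, breaking ties by one uniformly random priority order shared by all test points. Let $R_i(x)$ be the rank of subject $i$, and let $\rho_k(x)$ be the distance to the subject of rank $k$. We study three estimators.

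- *Rank-weighted estimator* $\widehat S^{\rm rank}_k$: $w_i=K(R_i(x)/k)$. The box profile $K=\mathbf 1_{[0,1]}$ gives $k$-NN.
- *Kernel estimator* $\widehat S^{\rm ker}_h$: $w_i=K(\rho(x,X_i)/h)$.
- *Distance-weighted estimator* $\widehat S^{\rm dist}_k$: $w_i=K(\rho(x,X_i)/\rho_k(x))$. This is Chen's weighted $k$-NN.

The parameter $k$ or $h$ is common to all test points. The *size* of an estimator is $L=k$ or $L=n\min\{h,1\}^d$, respectively.

## 3. Theoretical Guarantees

Write $\mathcal B_{x,r}$ for a closed ball. Test points always lie in $\operatorname{supp}(\mathbb P_X)$. We use Chen's four assumptions, with $\alpha\in(0,1]$.

- **A1.** The space is separable and $\mathbb P_X$ is Borel.
- **A2.** Given $X=x$, the two times have densities $f_T(\cdot|x)$ and $f_C(\cdot|x)$, and $\delta$ is not almost surely 0.
- **A3.** $\mathbb P(Y>\tau\mid X=x)\ge\theta$ for all $x$, where $\theta\in(0,1/2]$.
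- **A4.** For $t\le\tau$, the functions $f_T(t|\cdot)$ and $f_C(t|\cdot)$ are $\alpha$-Hölder with constants $\lambda_T,\lambda_C>0$.

We express intrinsic dimension by a two-sided version of Chen's mass condition.

- **R.** $A^{-1}r^d\le\mathbb P_X(\mathcal B_{x,r})\le Ar^d$ for all $x$ and all $r\in(0,1]$.

Put $\beta=\alpha/(2\alpha+d)$ and $\mathbb R^\infty=\ell^2$. The positive constants $c,C$ may change from line to line. They depend only on $K$ and the parameters in the assumptions, and never on $D$ or $V$. All statements are for $n$ larger than such a constant. Proofs are in the appendices.

### $k$-NN estimator results

**Theorem 3.1 (Ambient dimension lower bound).** *Let $d\ge2$ be an integer and $2d+3\le D\le\infty$. There is a distribution with compactly supported features in Euclidean $\mathbb R^D$, satisfying A1–A4 and R with $A=A_0(d)$, with the following property. For every profile $K$, if $D\ge C\log n$, then with probability at least $1-n^{-2}$,*
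$$\min_{1\le k\le n}\operatorname{err}(\widehat S^{\rm rank}_k)\ge c\min\{1,D/n\}^{\beta}.$$
*If $K$ is discontinuous, the same bound holds for $\inf_{h>0}\operatorname{err}(\widehat S^{\rm ker}_h)$.*

The distribution does not depend on $n$. For $D=\infty$, the Borel-Cantelli lemma therefore shows that the error almost surely stays bounded away from zero, however the estimator is tuned.

The example has three ingredients:

1. At every scale, a constant fraction of the mass near the origin lies on a sphere.
2. Each sphere contains order $D$ blocks, displaced slightly in independent directions.
3. For every subset of the blocks, some test point sees that subset first.

Some test point then selects the blocks in which unusually many subjects died, and has error of order $\sqrt{D/k}$. The displacements are too small to change the intrinsic dimension. The next result shows that nothing worse can happen.

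**Theorem 3.2 (Matching upper bound).** *Assume A1–A4 and R, and suppose closed balls have VC dimension at most $V$. Each of the three estimators, with any profile and size $L$, satisfies*
$$\operatorname{err}(\widehat S)\le C\Big[(L/n)^{\alpha/d}+\sqrt{(V+\log n)/L}\Big]$$
*with probability at least $1-n^{-2}$.*

**Corollary 3.1 (Exact uniform rate).** *Let $d\ge2$ be an integer, $d\le D\le\infty$, and $A\ge A_0(d)$. Let $\mathcal P_D$ consist of the distributions satisfying A1–A4 and R in Euclidean $\mathbb R^D$. For every profile,*
$$\inf_{\widehat k}\ \sup_{\mathcal P_D}\ \mathbb E\operatorname{err}(\widehat S^{\rm rank}_{\widehat k})\asymp\min\Big\{1,\frac{D+\log n}{n}\Big\}^{\beta},$$
*where the infimum is over data-dependent choices of $k$. The same holds for kernel estimators with a discontinuous profile. The minimax risk over all estimators is of order $(\log n/n)^\beta$.*

**Results for random test feature vectors.** Suppose $\varepsilon\ge C(k/n)^{\alpha/d}$ and $k\varepsilon^2\ge C\log n$. Chen's Theorem 3.1 and Markov's inequality imply that, for most training sets, the test points with $k$-NN error above $\varepsilon$ have mass at most $e^{-ck\varepsilon^2}$. In fixed Euclidean dimension this set is in fact empty, by Theorem 3.2. In general, Chen's exponent is exact.

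**Proposition 3.1 (Mass of the bad test points).** *Take the distribution of Theorem 3.1 with $D=\infty$. Let $k\le cn$ and $C\sqrt{\log n/k}\le\varepsilon\le c$. With probability at least $1-n^{-2}$ over the training data, the $k$-NN estimator satisfies*
$$\mathbb P_X\{x:|\widehat S(\tau|x)-S(\tau|x)|>\varepsilon\}\ge e^{-Ck\varepsilon^2}.$$

### Kernel estimator results

**Theorem 3.3 (Bounds without VC dimension).** *Assume A1–A4 and R in any metric space.*

*(a) If $K$ is Hölder continuous on $[0,\infty)$, the kernel and distance-weighted estimators obey Theorem 3.2 with $V$ replaced by 0.*

*(b) If $K$ is continuous, these two estimators satisfy $\operatorname{err}(\widehat S)\to0$ almost surely whenever $L/n\to0$ and $L/\log n\to\infty$.*

*(c) Suppose that for some $\gamma>0$, $\mathbb P_X(\mathcal B_{x,r+s}\setminus\mathcal B_{x,r})\le As^\gamma$ for all $x$ and $r,s>0$. Then all three estimators, with any profile, obey Theorem 3.2 with $V$ replaced by 0.*

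By (a), the triangle and Epanechnikov kernels attain the minimax rate. By (c), any counterexample must concentrate mass very close to spheres, as ours does.

**Corollary 3.2 (Kernel dichotomy).** *Fix an integer $d\ge2$ and a profile $K$. Some bandwidth sequence makes the kernel estimator uniformly consistent for every metric space and distribution satisfying A1–A4 and R if and only if $K$ is continuous.*

### Further examples

Continuity alone does not give the optimal rate.

**Example 3.1 (Intermediate rates).** Let $K(s)=[\log(e/(1-s))]^{-q}$ for $s<1$ and $K(s)=0$ otherwise, where $0<q<1/2$. The best-tuned kernel estimator has worst-case uniform risk over $\mathcal P_\infty$ of order $n^{-q\alpha/(\alpha+qd)}$. Thus every exponent in $(0,\beta)$ occurs.

For non-Euclidean norms, even finite ambient dimension is not enough.

**Theorem 3.4 (A smooth norm in three dimensions).** *For every $\varepsilon>0$ there is a norm on $\mathbb R^3$, infinitely differentiable away from 0 and within a factor $1\pm\varepsilon$ of the Euclidean norm, and a distribution satisfying A1–A4 and R with $d=1$, such that*
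$$\liminf_{n\to\infty}\ \min_{1\le k\le n}\operatorname{err}(\widehat S^{k\text{-NN}})>0\quad\text{almost surely}.$$

Three is the smallest possible dimension. Positive homothets of a planar convex body have VC dimension at most 3 (Naszódi & Taschuk, 2010), so Theorem 3.2 gives the minimax rate for every norm on $\mathbb R^2$.

## 4. Conclusions

Ball masses control the pointwise error of nearest neighbor survival estimators, but not their uniform error. For rank weights and kernels with a jump, uniformity costs $D+\log n$ in the worst case. For Hölder distance weights it costs only $\log n$. Our lower bounds do not cover rules that choose $k$ or $h$ separately at each test point, and we have not determined the exact Euclidean rates for $d<2$.

## A. Analysis Outline

"With high probability" (w.h.p.) means with probability $1-O(n^{-3})$. Expectations of suprema may be read as outer expectations. Fix $s_1\in(0,1]$ with $K(s_1)\ge1/2$.

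A *prefix* at $x$ is a set $\{i:R_i(x)\le l\}$. All three weight vectors are nonincreasing in rank. Each is therefore a nonnegative combination of prefix indicators, with coefficients summing to at most 1. We repeatedly use this to pass from sums over prefixes to weighted sums.

**Lemma A.1.** *Under R there is a constant $a$ such that, w.h.p., for all $x$ and all $r\ge r_*:=(C\log n/n)^{1/d}$,*
$$a^{-1}n\min\{r,1\}^d\le\#\{i:X_i\in\mathcal B_{x,r}\}\le anr^d.$$

*Proof.* By R, a maximal $r_*/2$-separated subset of the support has $O(n)$ points. Consider balls centered at these points with radii $2^lr_*\le4$, $l\ge-1$. By Chernoff's bound, w.h.p. each contains between half and twice its expected number of subjects. For $r\le1$, the ball $\mathcal B_{x,r}$ lies between two such balls with radii in $[r/4,4r]$. The case $r>1$ is then immediate. ∎

We work on this event throughout. It has the following consequences at every test point.

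- If $L\ge C\log n$, the weights are at least $1/2$ on the first $cL$ ranks and vanish beyond rank $CL$. In particular, $\sum_iw_i\asymp L$.
- If also $L\le cn$, the weights vanish beyond distance $C(L/n)^{1/d}$. For $k$ in this range, $\rho_k(x)\asymp(k/n)^{1/d}$.
- For any $L$, the weights vanish beyond rank $C\max\{L,\log n\}$.

## B. Proof of Theorem 3.1

### B.1. Outcomes, and very small or large neighborhoods

This subsection applies to any feature distribution satisfying R whose support contains points $o,x_0$ with $\rho(o,x_0)\ge1$. Put $c_0=\min\{1/2,\lambda_T\tau\}$ and
$$p(x)=\tfrac12-c_0\big(2^{-\alpha}-\rho(x,x_0)^\alpha\big)_+.$$
Given $X=x$, let $T$ be uniform on $[0,\tau]$ with probability $p(x)$, and uniform on $[\tau,2\tau]$ otherwise. Let $T'$ be uniform on $[2\tau,3\tau]$. Assumptions A2–A4 hold.

Write $Z_i=\mathbf 1\{T_i\le\tau\}$ and $\xi_i=2(Z_i-p(X_i))$. Since nobody is censored,
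$$1-\widehat S(\tau|x)=\frac{\sum_iw_iZ_i}{\sum_iw_i}.$$
On the *flat region* $\{x:\rho(x,x_0)\ge1/2\}$, we have $p=1/2$ and the $\xi_i$ are independent fair signs. If $x$ and all positively weighted subjects lie there, the error at time $\tau$ is
$$\frac{|\sum_iw_i\xi_i|}{2\sum_iw_i}.\tag{1}$$

**Lemma B.1.** *W.h.p., every rank-weighted or kernel estimator of size $L\le n^{1/10}$ has $\operatorname{err}(\widehat S)\ge c\min\{1,\log n/L\}$.*

*Proof.* Put $L_0=\lfloor n^{1/8}\rfloor$ and $\ell=\lfloor\frac18\log_2n\rfloor$. By R, the ball $\mathcal B_{o,1/4}$ contains $c\sqrt n$ test points at mutual distances exceeding $2n^{-1/(2d)}$. By Lemma A.1, their sets of $L_0$ nearest neighbors are disjoint and lie in the flat region.

At one such point, consider the event that the first $\ell$ signs are positive and all partial sums of the next $L_0-\ell$ signs are nonnegative. A simple random walk stays nonnegative for $l$ steps with probability $\binom l{\lfloor l/2\rfloor}2^{-l}\ge1/(l+1)$. So the event has conditional probability at least $2^{-\ell}/L_0\ge n^{-1/4}$. By independence, w.h.p. it occurs at one of the points.

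There, every prefix of length $l\le L_0$ has sign sum at least $\min\{l,\ell\}$. The weights vanish beyond rank $C\max\{L,\log n\}\le L_0$, so (1) gives the claim. If all weights vanish, the error is $1/2$. ∎

**Lemma B.2.** *W.h.p., every rank-weighted or kernel estimator of size $L\ge C\log n$ has*
$$\operatorname{err}(\widehat S)\ge c(L/n)^{\alpha/d}-C\sqrt{\log n/L}.$$

*Proof.* Evaluate at $x_0$. Every subject has $p(X_i)\ge p(x_0)$. By Lemma A.1, at least $cL$ subjects have weight at least $1/2$ and lie at distance at least $c(L/n)^{1/d}$. This gives the first term. By Hoeffding's inequality, w.h.p. every prefix at $x_0$, of any length $l$, has $|\sum\xi_i|\le C\sqrt{l\log n}$. This gives the second. ∎

### B.2. The feature distribution

For a power of two $m\ge2$, define $g_m:[0,1]\to\mathbb R^m$ to have $b$-th coordinate
$$\min\big\{\operatorname{dist}\big(t,\mathbb R\setminus(\tfrac{b-1}m,\tfrac bm)\big),\tfrac1{4m}\big\}.$$
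This map is 1-Lipschitz, vanishes at 0, and equals $e_b/(4m)$ on the middle half of the $b$-th interval.

- If $D<\infty$, let $M$ be the largest power of two not exceeding $D-2d-1$. Put $W=\mathbb R^M$ and $g=g_M$.
- If $D=\infty$, put $M=\infty$, $W=\bigoplus_m\mathbb R^m$ and $g=\bigoplus_m m^{-1}g_m$.

In both cases $g$ is 1-Lipschitz. For each power of two $2\le m\le M$, there are disjoint sets $J_{m,1},\dots,J_{m,m}\subset[0,1]$ of measure $1/(2m)$, a number $\gamma_m>0$, and unit vectors $v_\sigma\in W$, $\sigma\in\{\pm1\}^m$, such that
$$\langle v_\sigma,g(t)\rangle=\sigma_b\gamma_m\qquad(t\in J_{m,b}).\tag{2}$$
For finite $D$, group the $M$ middle halves into $m$ equal groups, repeat each sign $M/m$ times, and normalize. For $D=\infty$, take $v_\sigma=\sigma/\sqrt m$ in the summand $\mathbb R^m$. Then $\gamma_m=1/(4m^{5/2})$.

Let $\tilde g:[0,1]\to W$ be a 1-Lipschitz curve that starts at 0 and visits every $8^{-m}v_\sigma$. Such a curve exists because the round trips from 0 have total length at most $2\sum_{m\ge2}2^m8^{-m}<1$.

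Put $\eta=1/(2\sqrt{d+1})$. In $\mathbb R^d\oplus\mathbb R^{d+1}\oplus W\subseteq\mathbb R^D$, define
$$u(z)=\big((*,\eta z),\,0,\,\eta\tilde g(z_1)\big),\quad z\in[0,1]^{d-1},$$
$$y(z)=\big(0,\,(*,\eta z),\,\eta g(z_1)\big),\quad z\in[0,1]^{d},$$
where $*$ is the positive number that gives unit length. The other coordinates have total norm at most $1/2$. Hence both maps are bi-Lipschitz with constants depending only on $d$, and
$$\langle u(z),u(z')\rangle\ge1/2.\tag{3}$$

Let $r_j=2^{-j}$. Define $\mathbb P_X$ as the equal mixture of two laws, in each of which $z$ is uniform on its cube and independent of the radius.

- *The cone:* $X=r\,u(z)$, where $r$ has density $d\,r^{d-1}$ on $[0,1]$.
- *The shells:* $X=r_j\,y(z)$, where $j\ge0$ has probability $(1-2^{-d})r_j^d$.

We check R. The identity $\|ru-r'u'\|^2=(r-r')^2+rr'\|u-u'\|^2$ shows that the cone law is a bi-Lipschitz image of the uniform law on the pyramid $\{r(1,z)\}\subset\mathbb R^d$. Shell $j$ is a bi-Lipschitz image of a cube of side $r_j$, with mass proportional to volume. All constants depend only on $d$.

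Now take a ball of radius $r\le1$. The shells with $r_j\le8r$ have total mass $O(r^d)$, and the ball meets at most one larger shell. This proves the upper bound. For the lower bound, a ball centered on the cone receives mass $cr^d$ from the cone. A ball centered on shell $j$ receives mass $cr^d$ from that shell if $r\le4r_j$, and otherwise contains $\mathcal B_{0,r/2}$.

We use the outcomes of Section B.1, with $o=0$ and $x_0$ on shell 0. The ball $\mathcal B_{0,1/2}$ lies in the flat region.

### B.3. Selecting the noise

Core $b$ of shell $j$ is $\{r_jy(z):z_1\in J_{m,b}\}$. The expected total number of subjects in its $m$ cores is
$$\nu_j=\tfrac14(1-2^{-d})nr_j^d.$$
Call $(j,m)$ *usable* if $j\ge1$ and $C_1\log n\le m\le\min\{M,\nu_j/32\}$, where $C_1$ is a large constant. There are $O(\log^2n)$ usable pairs.

Fix one, and put $\mu=\nu_j/m\ge32$. Call a core *selected* if it has at least $\mu/2$ subjects and their signs sum to at least $\sqrt\mu/3$. Let $\sigma_b=1$ for selected cores and $\sigma_b=-1$ otherwise. Let $I_+$ and $I_-$ be the subjects in these two kinds of core.

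Choose $u=u(z)$ with $\tilde g(z_1)=8^{-m}v_\sigma$, using a fixed choice for each $\sigma$. By (2), with $\Delta_m=\eta^28^{-m}\gamma_m$,
$$\|ru-X_i\|^2=r^2+r_j^2\mp2rr_j\Delta_m\qquad(i\in I_\pm).\tag{4}$$
Thus every test point $ru$, $0<r\le1$, ranks $I_+$ before $I_-$.

**Lemma B.3.** *W.h.p., the following holds for all usable pairs. We have $|I_+|\ge\nu_j/100$. Let $r\in(0,1]$, and let weights in $[0,1]$ be nonincreasing in rank from $ru$ and vanish beyond a rank $L'\ge\nu_j$. Then*
$$\sum_iw_i\xi_i\ge(\bar w_+-\bar w_-)\frac{\sqrt{m\nu_j}}{150}-C\sqrt{L'\log n}.\tag{5}$$
*Here $\bar w_\pm$ is the mean weight on $I_\pm$ (zero for an empty set), and $C$ does not depend on $C_1$.*

*Proof.* If $m/2$ cores each have fewer than $\mu/2$ subjects, their union has less than half its expected count. This has probability at most $2^me^{-m\mu/16}\le e^{-m}$.

By the Paley-Zygmund inequality and symmetry, a sum of $l$ fair signs is at least $\sqrt l/2$ with probability at least $3/32$. Given the features, different cores have independent signs. Hence, with probability $1-O(e^{-cm})$, at least $m/50$ cores are selected. Then
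$$|I_+|\ge\nu_j/100,\qquad G:=\sum_{I_+}\xi_i\ge\sqrt{m\nu_j}/150.$$
By Chernoff's and Hoeffding's inequalities, we may also assume that $|I_+\cup I_-|\le2\nu_j$ and that the sum of all core signs is at least $-C\sqrt{\nu_j\log n}$. Therefore
$$\sum_{I_-}\xi_i\ge-G-C\sqrt{\nu_j\log n}.$$

It suffices to prove (5) for a prefix of length at most $L'$. We split the prefix into two parts.

*Subjects outside the cores.* Condition on the features, the priority order and the core signs, which fixes $u$. Each function $r\mapsto\|ru-X_i\|^2-r^2$ is affine. So at most $n^2$ rankings and $n^3$ nonempty prefixes occur as $r$ varies. The remaining $\xi_i$ are independent, centered and bounded. Hoeffding's inequality bounds their sum over each prefix of length $l$ by $C\sqrt{l\log n}$ in absolute value.

*Subjects in the cores.* Condition instead on all features and outcomes. By (4), the subjects within $I_+$ are tied, as are those within $I_-$. A prefix therefore meets each of these sets in an initial segment of a uniformly random order. Suppose it contains fractions $\pi_+\ge\pi_-$ of them. Hoeffding's inequality for sampling without replacement, applied to all initial segments, bounds their contribution below by
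$$\pi_+\sum_{I_+}\xi_i+\pi_-\sum_{I_-}\xi_i-C\sqrt{\nu_j\log n}\ \ge\ (\pi_+-\pi_-)G-C\sqrt{\nu_j\log n}.$$

For large $C$ and $C_1$, each failure probability is $O(n^{-4})$. A union bound over usable pairs finishes the proof. ∎

We next show that the boundary between $I_+$ and $I_-$ can be placed at a prescribed rank. Let $E_r$ be the closed ball with center $ru$ and radius $\sqrt{r^2+r_j^2}$. Equivalently,
$$E_r=\{x':\Phi_r(x')\le0\},\qquad\Phi_r(x')=\|x'\|^2-2r\langle u,x'\rangle-r_j^2.$$
By (4), it contains $I_+$ and excludes $I_-$.

**Lemma B.4.** *W.h.p., the following holds whenever $(j,m)$ is usable, $k\le n/8$ and $\nu_j\asymp k$. If $k'\le2k$ is an integer and $\mathcal B_{0,r_j}$ contains at most $k'$ subjects, then $E_r$ contains exactly $k'$ subjects for some $0<r\le\bar r:=(8k/n)^{1/d}$.*

*Proof.* Membership of shell points in $E_r$ does not change over $0<r\le\bar r$. On shell $j$, it depends only on the sign of $\langle u,x'\rangle$. On shell $i\ne j$, we have $|r_i^2-r_j^2|\ge\frac32r_ir_j$, whereas
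$$|2r\langle u,x'\rangle|\le2\bar r\,r_i8^{-m}\le\tfrac12r_ir_j$$
for large $n$, since $\bar r\le Cr_j$ and $m\ge\log n$.

By (3), a cone point $x'$ belongs to $E_r$ exactly when $r$ is at least its *entry time*
$$t(x')=\frac{\|x'\|^2-r_j^2}{2\langle u,x'\rangle}.$$
Condition on which subjects lie on shells and on their data. This fixes $u$ and leaves the cone subjects i.i.d. The radial derivative of $t$ is at least $1/2$, so entry times have density at most $2d$. W.h.p. they are therefore pairwise at least $n^{-6}$ apart. In particular, the count in $E_r$ increases by one at a time.

For small $r$, this count is at most $k'$. By (3), $E_{\bar r}$ contains every cone point of norm at most $\bar r$. The expected number of such subjects is $4k$, and w.h.p. there are at least $2k$, simultaneously for all relevant $k$. So the count takes the value $k'$. ∎

### B.4. Completing the proof

Suppose $C\log n\le L\le cn$. For each estimator we choose $j$ with $\nu_j\asymp L$. We let $m$ be the largest power of two not exceeding $\min\{M,\nu_j/32\}$, so that $m\asymp\min\{D,L\}$. The pair is usable when $D/\log n$ and $L/\log n$ are large enough.

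*Rank weights.* Take the smallest $j$ with $anr_j^d\le s_1k/2$. Put $\ell=\lfloor\nu_j/200\rfloor\asymp k$ and $k_t=\lfloor s_1k\rfloor+t\ell$. The sequence $K(k_t/k)$ falls from at least $1/2$ to 0 in a bounded number of steps. Hence, for some $t$,
$$K(k_t/k)-K(k_{t+1}/k)\ge c,\qquad k_{t+1}\le2k.$$
Apply Lemma B.4 with $k'=k_{t+1}$. All of $I_-$ then has rank above $k_{t+1}$, and all of $I_+$ has rank at most $k_{t+1}$. Since $|I_+|\ge2\ell$, at least half of $I_+$ has rank at most $k_t$. Thus $\bar w_+-\bar w_-\ge c/2$.

*Kernel weights.* Fix $s_0\in(0,1]$. Choose $j$ with $s_0h/4<r_j\le s_0h/2$, and put $r=\sqrt{s_0^2h^2-r_j^2}$. Then $2rr_j\ge0.4\,s_0^2h^2$, so (4) gives
$$\bar w_+-\bar w_-\ge K\big(s_0(1-\Delta_m/6)\big)-K\big(s_0(1+\Delta_m/6)\big).\tag{6}$$
If $K$ is discontinuous at $s_0$, this is at least $K(s_0-)-K(s_0+)>0$.

In both cases the test point and its weighted neighbors have norm at most $C(L/n)^{1/d}\le1/2$. By (1) and (5),
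$$\operatorname{err}(\widehat S)\ge c(\bar w_+-\bar w_-)\sqrt{m/L}-C\sqrt{\log n/L}.\tag{7}$$
Taking $C_1$ large, we obtain
$$\operatorname{err}(\widehat S)\ge c\sqrt{\min\{D,L\}/L}.\tag{8}$$

Finally, put $D'=\min\{D,n\}$ and $L^*=n^{2\beta}(D')^{1-2\beta}$, so that
$$\sqrt{D'/L^*}=(L^*/n)^{\alpha/d}=(D'/n)^\beta.$$
For $L\le C\log n$ or $L\ge cn$, Lemmas B.1 and B.2 give error at least a constant. For the remaining $L\le L^*$, use (8). For $L\ge L^*$, use Lemma B.2. Its negative term is at most $C(D'/n)^\beta\sqrt{\log n/D'}$, which is absorbed when $D'/\log n$ is large. All events used hold simultaneously over $k$ and $h$. ∎

## C. Proof of Proposition 3.1

Choose $j$ as for rank weights, with $s_1=1$. Let $m$ be a power of two of order $k\varepsilon^2$, with a large implied constant. The hypotheses make $(j,m)$ usable.

Apply Lemma B.4 with $k'=k$, taking $r$ midway between the two relevant entry times. At $x=ru$ we have $\bar w_+=1$ and $\bar w_-=0$. By (1) and (5), the error at $x$ is at least $c\sqrt{m/k}>\varepsilon$.

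We claim that w.h.p. every subject has $|\Phi_r(X_i)|\ge e^{-Cm}$. Note that $r\ge n^{-6}/2$, $r_j\ge1/n$ and $m\ge\log n$.

- On other shells, and at cone points of norm below $r_j/2$, we have $|\Phi_r|\ge cr_j^2$.
- At the other cone subjects, $|\Phi_r(X_i)|=2\langle u,X_i\rangle\,|t(X_i)-r|\ge r_jn^{-6}/4$.
- On shell $j$, w.h.p. every subject's coordinate $z_1$ is at least $n^{-6}$ from the multiples of $1/m$. Then $|\langle v_\sigma,g(z_1)\rangle|\ge m^{-3/2}n^{-6}$, so $|\Phi_r|\ge n^{-C}8^{-m}$.

This proves the claim. The support has diameter at most 2, so moving the test point by $\zeta$ changes squared distances by at most $4\zeta$. Hence all test points within $e^{-Cm}/8$ of $x$ have the same $k$ neighbors and the same error. By R, their mass is at least $e^{-Ck\varepsilon^2}$. ∎

## D. Proofs of Theorems 3.2 and 3.3

Define
$$F_0(t|x)=\mathbb P(Y\ge t\mid X=x),\qquad F_1(t|x)=\mathbb P(Y\le t,\delta=1\mid X=x).$$
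Let $\widehat F_0,\widehat F_1$ be their empirical versions with normalized weights. The following stability bound is a standard consequence of product integration (Gill & Johansen, 1990).

**Lemma D.1.** *If $|\widehat F_l-F_l|\le\varepsilon$ on $[0,\tau]$ for $l=0,1$, then $|\widehat S-S|\le9\varepsilon/\theta^2$ on $[0,\tau]$.*

*Proof.* We may assume $\varepsilon\le\theta/2$, so $\widehat F_0\ge\theta/2$. The cumulative hazards $H=\int dF_1/F_0$ and $\widehat H=\int d\widehat F_1/\widehat F_0$ satisfy
$$\widehat H-H=\int\Big(\frac1{\widehat F_0}-\frac1{F_0}\Big)d\widehat F_1+\int\frac{d(\widehat F_1-F_1)}{F_0}.$$
The first term is at most $2\varepsilon/\theta^2$ in absolute value. Integration by parts bounds the second by $2\varepsilon/\theta\le\varepsilon/\theta^2$. Duhamel's identity gives
$$\widehat S(t)-S(t)=-\int_0^t\widehat S(s-)\frac{S(t)}{S(s)}\,d(\widehat H-H)(s).$$
The integrand is bounded by 1 and has variation at most 2. Another integration by parts bounds the right side by $3\sup|\widehat H-H|$. ∎

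By A4, both $F_l(t|\cdot)$ are $\alpha$-Hölder with constant $(\lambda_T+\lambda_C)\tau$. We may assume $C\log n\le L\le cn$, since otherwise the bounds are trivial. The weights then vanish beyond distance $b=C(L/n)^{1/d}\le1$, so the conditional bias of $\widehat F_l$ is $O(b^\alpha)$.

Condition on the features and the priority order. Cover the support by $O(n)$ balls $\mathcal B_{x',b}$, and fix one. Let $I$ be the subjects in $\mathcal B_{x',2b}$, so that $N=|I|\asymp L$. For $\mathcal W\subset[0,1]^I$, put
$$Q(\mathcal W)=\frac1N\sup_{w\in\mathcal W,\ \varphi}\Big|\sum_{i\in I}w_i\big(\varphi(Y_i,\delta_i)-\mathbb E[\varphi(Y_i,\delta_i)\mid X_i]\big)\Big|,$$
where $\varphi$ ranges over $\mathbf 1\{Y\ge t\}$ and $\delta\mathbf 1\{Y\le t\}$, $t\le\tau$.

Let $\mathcal N(s)$ be the covering number of $\mathcal W$ in the norm $(N^{-1}\sum_iw_i^2)^{1/2}$. The functions $\varphi$ form two chains of indicators, so their empirical covering numbers are $O(s^{-2})$. Symmetrization, Dudley's entropy bound and the bounded differences inequality give, for any $\varepsilon\in[0,1]$,
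$$Q(\mathcal W)\le C\Big(\varepsilon+\frac1{\sqrt N}\int_\varepsilon^1\sqrt{\log\mathcal N(s)}\,ds+\sqrt{\frac{\log n}N}\Big)\tag{9}$$
with probability at least $1-n^{-5}$.

We take a union bound over the cover. Since $\sum_iw_i\asymp N$, Lemma D.1 reduces both theorems to bounding (9). We may take $\mathcal W$ to be either the weight vectors at test points in $\mathcal B_{x',b}$ or the prefix indicators of which they are combinations.

**Theorem 3.2.** A prefix has the form
$$(\text{open ball})\cup\big((\text{closed ball})\cap(\text{initial segment of the priority order})\big).$$
On a finite sample, an open ball agrees with a slightly smaller closed ball. The covering bound for VC classes (van der Vaart & Wellner, 1996, Theorem 2.6.4), applied to the three families, gives $\log\mathcal N(s)\le C(V+1)\log(2/s)$. Use (9) with $\varepsilon=0$.

**Theorem 3.3(a) and (b).** The weights are $K(\rho(x,X_i)/h_x)$ with $h_x\asymp b$. Changing $x$ and $h_x$ by at most $c\zeta b$ changes each argument of $K$ by at most $\zeta$. By R, the pairs $(x,h_x)$ have a net of this mesh with at most $(C/\zeta)^{d+1}$ elements. If $\omega$ is the modulus of continuity of $K$, then
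$$\mathcal N(\omega(\zeta))\le(C/\zeta)^{d+1}\qquad(0<\zeta\le1).\tag{10}$$
For Hölder $K$, the entropy integral is bounded, which proves (a). For continuous $K$, it is bounded for each fixed $\varepsilon>0$. The Borel-Cantelli lemma gives $\limsup\operatorname{err}(\widehat S)\le C\varepsilon$, which proves (b).

**Theorem 3.3(c).** Put $\zeta=n^{-1/\gamma}$. Consider the $n^{O(1)}$ balls centered on a $\zeta$-net of the support whose radii are multiples of $\zeta$ in $[-3\zeta,1]$. Treat balls of nonpositive radius as empty. Every relevant prefix lies between one of these balls and the concentric ball with radius larger by $4\zeta$.

Each such annulus has mass $O(1/n)$, so w.h.p. each contains $O(\log n)$ subjects. Hence $\mathcal N(\varepsilon)\le n^{O(1)}$ at $\varepsilon=C\sqrt{\log n/N}$, and (9) finishes the proof. ∎

## E. Proofs of the Corollaries and Example 3.1

**Corollary 3.1.** The upper bounds follow by optimizing $L$ in Theorem 3.2, with $V=D+1$, and in Theorem 3.3(a).

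The minimax lower bound is the classical one of Stone (1982), which we check in this model. Take $X$ uniform on $[0,1]^d$, and choose $J\asymp h^{-d}$ disjoint balls $\mathcal B_{x_l,h}$. Use the outcomes of Section B.1 with
$$p_l(x)=\tfrac12-c_0\big(h^\alpha-\|x-x_l\|^\alpha\big)_+.$$
These models are $c_0h^\alpha$ apart in uniform distance. Their $n$-sample Kullback-Leibler divergences from the model $p\equiv1/2$ are $O(nh^{2\alpha+d})$. For $h=c(\log n/n)^{1/(2\alpha+d)}$ this is at most $\frac1{10}\log J$, and Fano's inequality gives risk at least $c(\log n/n)^\beta$.

This bound applies to every estimator, and so settles the case $D<C\log n$. Theorem 3.1 settles the other case. ∎

**Corollary 3.2.** Combine Theorem 3.3(b) with Theorem 3.1 for $D=\infty$. ∎

**Example 3.1.** Here $\omega(\zeta)\le C[\log(e/\zeta)]^{-q}$, so (10) gives $\log\mathcal N(s)\le Cs^{-1/q}$. With $\varepsilon=N^{-q}$ in (9), the error is at most
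$$C\big[(L/n)^{\alpha/d}+L^{-q}+\sqrt{\log n/L}\big].$$
Taking $L=L_q:=n^{\alpha/(\alpha+qd)}$ proves the upper bound.

For the lower bound, use $D=\infty$ and $s_0=1$ in (6). Since $\Delta_m\ge e^{-Cm}$ and $m\asymp L$, the weight gap is at least $cL^{-q}$. By (7), the error is at least $cL^{-q}$ for $(\log n)^{2/(1-2q)}\le L\le L_q$. Lemma B.1 covers smaller sizes, and Lemma B.2 covers larger ones. ∎

## F. Proof of Theorem 3.4

**The norm.** We store different patterns in different sections of the unit ball, an idea used by Naszódi & Taschuk (2010) to obtain infinite VC dimension. Assume $\varepsilon\le1/10$ is sufficiently small.

Enumerate the trigonometric polynomials with rational coefficients as $\varphi_1,\varphi_2,\dots$. Let $\vartheta_l=2^{-l}/10$. Choose smooth functions $\chi_l$ with disjoint compact supports in $(0,1/10)$ and $\chi_l(\vartheta_l)=1$. On the northern hemisphere put
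$$\psi=\sum_l\varepsilon_l\,\chi_l(\text{latitude})\,\varphi_l(\text{longitude}),$$
and extend by $\psi(-v)=\psi(v)$. Choose $\varepsilon_l>0$ so that the $l$-th term has $C^{l+2}$ norm at most $\varepsilon2^{-l}$. Then $\psi$ is smooth and has $C^2$ norm at most $\varepsilon$.

Define $\|v\|_*=\|v\|\,(1+\psi(v/\|v\|))$. Its square is $C^1$, and away from 0 its Hessian is uniformly close to $2I$. Its square is therefore convex. Since $\|\cdot\|_*$ is also even and positively homogeneous, it is a norm.

View a horizontal circle of radius $r$ from the point on its axis at depth $r\tan\vartheta_l$ below its center. The distance to the point of longitude $\phi$ is
$$r\sec\vartheta_l\,\big(1+\varepsilon_l\varphi_l(\phi)\big).$$
By choosing $l$, we can rank any finite set of distinct points on the circle in any order.

**The distribution.** For $j\ge1$, let $\Gamma_j$ be the horizontal circle of radius $r_j=8^{-j}$ centered at $(0,0,j\bmod3)$. Spread mass $\kappa r_j$ uniformly on $\Gamma_j$. Put mass $\kappa/1000$ per unit length on the axis segment between heights $-1$ and $4$, where $\kappa$ normalizes the total mass. Condition R holds with $d=1$ by the argument of Section B.2, with the axis in place of the cone. Use the outcomes of Section B.1, with $o=0$ and $x_0=(0,0,4)$.

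**The error.** Lemmas B.1 and B.2 give error at least a constant for $k\le C\log n$ and for $k\ge cn$. For the remaining $k$, choose $j$ with
$$n\kappa r_j/24\le k<n\kappa r_j/3.$$
Within Euclidean distance $2r_j$ of the center of $\Gamma_j$, the mass off $\Gamma_j$ is at most $\kappa r_j(1/511+4/1000)<0.006\,\kappa r_j$. So w.h.p., simultaneously for all relevant $j$:

- at most $n\kappa r_j/100\le k/4$ subjects lie in that region off $\Gamma_j$;
- at least $n\kappa r_j/3>k$ subjects on $\Gamma_j$ have $Z_i=1$.

Choose a test point on the axis that ranks the latter subjects before all other subjects on $\Gamma_j$. Its $k$ nearest neighbors lie within Euclidean distance $2r_j$ of the center, and at least $3k/4$ of them have $Z_i=1$. The test point has $p=1/2$, so its error is at least $1/4$. The Borel-Cantelli lemma completes the proof. ∎
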